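# On the exceptional window widths in the strong law of large numbers for conditional expectations

Claude

*Autonomous unpublished manuscript*

Kozek, Leslie and Schuster proved that the Nadaraya–Watson estimator with window width $Cn^{-\delta}$ converges with probability 1, at almost every point, if $\mathrm E|Y|<\infty$ and the distribution of $X$ satisfies a regularity condition. We show that, with no condition on $X$, the convergence holds for all $\delta\in(0,1/d)$ outside a set of logarithmic Hausdorff measure zero. This is exact: for every set of logarithmic measure zero there is a single distribution under which the estimator diverges for all $\delta$ in the set. We also give deterministic window widths, within a factor $(\ln n)^\eta$ of $n^{-\delta}$, for which the strong law holds for every distribution with $\mathrm E|Y|<\infty$. Here $\eta>0$ is arbitrary, and no factor $(\ln n)^{o(1)}$ suffices.

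*Keywords:* conditional expectation; exceptional set; Hausdorff measure; Nadaraya–Watson estimator; strong law of large numbers; universal convergence

## 1. Introduction and summary

Consider independent, identically distributed (i.i.d.) pairs $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ in $\mathbb R^d\times\mathbb R$ with $\mathrm E|Y|<\infty$. Write $\mu$ for the distribution of $X$ and $r(x)=\mathrm E(Y\mid X=x)$. The Nadaraya–Watson (NW) estimator with window width $h$ is

$$\hat r_{n,h}(x)=\frac{\sum_{i=1}^nY_i\mathbf 1(|X_i-x|\le h)}{\sum_{i=1}^n\mathbf 1(|X_i-x|\le h)},\qquad 0/0=0.\tag{1.1}$$

The strong law of large numbers for conditional expectations (SLLNCE) holds for the widths $h_n$ if, for $\mu$ a.e. $x$, $\hat r_{n,h_n}(x)\to r(x)$ with probability 1 (w.p. 1). It is *universal* if it holds for every distribution with $\mathrm E|Y|<\infty$.

For arbitrary $\mu$, strong convergence was obtained by Devroye (1981) for bounded $Y$, and by Zhao and Fang (1985) and Stute (1986) under a moment of order greater than one. Kozek *et al.* (1998) reduced this to a moment slightly stronger than $\mathrm E|Y|\ln^+|Y|<\infty$ and asked whether the universal law is true. Their main result, Theorem 1, gives the SLLNCE for $h_n=Cn^{-\delta}$ under the first moment alone. It requires their Assumption κ, by which the measure of small balls behaves like a power of the radius.

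Universal laws were later proved for modified estimators by Algoet and Györfi (1999), for recursive estimators by Walk (2001), and for nearest neighbour estimators by Walk (2008); see also Györfi *et al.* (2002, ch. 25). We know of no published first-moment law for (1.1) itself with arbitrary $\mu$.

We fix the distribution and let the exponent $\delta$ vary. Our results under $\mathrm E|Y|<\infty$ are as follows.

- Assumption κ can be dropped for all $\delta$ outside a set of logarithmic measure zero, in particular of Hausdorff dimension zero (Theorem 1).
- Every set of logarithmic measure zero consists of exponents of divergence for some distribution (Theorem 2).
- Rounding $n^{-\delta}$ within a factor $(\ln n)^\eta$ makes the SLLNCE universal, and a factor $(\ln n)^{o(1)}$ never does (Theorem 3).

Several tools are borrowed. Truncation over blocks, and Cantor-type measures with independent digits, appear in Kozek *et al.* (1998), who credit Preiss for their example. Piecewise constant widths were used by Walk (2002) for the integrated error. Bounding an exceptional set by averaging against a Frostman measure is classical (cf. Kaufman 1968). We also use the maximum principle of Ugaheri (1950), cones as in Stone (1977), and an expansion of moments in the manner of Khas'minskii (1959). The main new step is the exponential inequality of Lemma 3.

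Section 2 states the results and Section 3 proves them. Standard auxiliary facts are gathered in the Appendix (Section 4).

## 2. The main results

Let $B(x,h)$ be the closed Euclidean ball and $\mu_x(h)=\mu(B(x,h))$. We write $u\asymp v$ if $u/v$ stays between two positive constants. *Assumption κ* says that, for some $C>0$, some $\delta_0\in(0,1/d)$ and $\mu$ a.e. $x$,

$$n\mu_x(Cn^{-\delta_0})\asymp n^{\kappa(x)},$$

where $\kappa(x)$ takes countably many values in $[1-d\delta_0,1]$. The constants may depend on $x$.

Call $\delta\in(0,1/d)$ *regular* for $(X,Y)$ if, for $\mu$ a.e. $x$ and w.p. 1,

$$\lim_{n\to\infty}\ \sup_{C^{-1}n^{-\delta}\le h\le Cn^{-\delta}}|\hat r_{n,h}(x)-r(x)|=0\quad\text{for every }C>1.\tag{2.1}$$

Otherwise call $\delta$ *exceptional*.

Let $0\le\beta\le1$. A subset of $\mathbb R$ is *$\beta$-null* if it can be covered by countably many intervals $I$, of lengths $0<|I|<1$, with $\sum_I(\ln(1/|I|))^{\beta-1}$ arbitrarily small. The 0-null sets are the sets of logarithmic Hausdorff measure zero. They have Hausdorff dimension zero. The matching moment condition is

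$$\mathrm E|Y|\bigl(\ln\ln(e^e+|Y|)\bigr)^\beta<\infty.\tag{2.2}$$

The principal case is $\beta=0$, in which (2.2) is just $\mathrm E|Y|<\infty$.

**Theorem 1.** *Let $\mathrm E|Y|<\infty$.*

*(a) For arbitrary $\mu$, the exceptional exponents form a set of logarithmic Hausdorff measure zero. More generally, under (2.2) they form a $\beta$-null set.*

*(b) Under Assumption κ there are no exceptional exponents.*

Part (b) recovers Theorem 1 of Kozek *et al.* (1998), in the uniform form (2.1). The next result shows that the bound in (a) cannot be improved.

**Theorem 2.** *Let $0\le\beta<1$ and let $\mathcal E\subset(0,1/d)$ be $\beta$-null. There is a pair $(X,Y)$ satisfying (2.2), with $X$ bounded and $Y\ge0$, such that for every $\delta\in\mathcal E$ and every deterministic sequence $h_n\asymp n^{-\delta}$,*

$$\limsup_{n\to\infty}\hat r_{n,h_n}(x)=\infty\quad\text{w.p. 1, for }\mu\text{ a.e. }x.\tag{2.3}$$

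Thus a set of exponents is contained in the exceptional set of some distribution with $\mathrm E|Y|<\infty$ if and only if it has logarithmic measure zero. For example, all rational exponents can fail at once.

The uniformity in (2.1) allows data-driven constants and other kernels, such as the Epanechnikov kernel. For uniformity in the width under stronger assumptions, see Dony and Einmahl (2009).

**Corollary 1.** *Let $\mathrm E|Y|<\infty$. The following holds for all $\delta\in(0,1/d)$ outside a set of logarithmic measure zero. Let $K(u)=K_0(|u|)$, where $K_0$ is non-increasing, has bounded support and satisfies $0<K_0(0+)=K_0(0)<\infty$. Let the widths, possibly random, satisfy $h_n\asymp n^{-\delta}$ w.p. 1. Then, for $\mu$ a.e. $x$ and w.p. 1,*

$$\frac{\sum_{i\le n}Y_iK((x-X_i)/h_n)}{\sum_{i\le n}K((x-X_i)/h_n)}\to r(x).$$

**Remark 1.** The exceptional set depends on the distribution. However, if $\delta$ is drawn once from a density on $(0,1/d)$, independently of the data, Theorem 1 gives a strong law for every distribution with $\mathrm E|Y|<\infty$.

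Finally, we determine how far a deterministic sequence must depart from $n^{-\delta}$ to achieve the same.

**Theorem 3.** *Let $0<\delta<1/d$.*

*(a) Let $\eta>0$, $m_i=(i!)^\eta$, and $h_n=m_i^{-\delta}$ for $m_i\le n<m_{i+1}$, $i\ge1$. Then $n^{-\delta}\le h_n\le n^{-\delta}(\ln n)^\eta$ for large $n$, and the SLLNCE is universal.*

*(b) If $h_n>0$ is deterministic and $\ln(n^\delta h_n)=o(\ln\ln n)$, then (2.3) holds for some distribution with $\mathrm E|Y|<\infty$.*

## 3. Proofs of the theorems

The letter $c$ denotes finite constants whose value may change. We group the pairs $(n,h)$ by means of *blocks* $(N_j,a_j,b_j)$, $j\ge1$, where

$$N_j\ge1,\qquad 0<a_j\le b_j\to0,\qquad N_ja_j^d\to\infty.$$

For $t>0$ put

$$D_j(x,t)=\{z:\ |z-x|\le b_j,\ \ N_j\,\mu_x(|z-x|\vee a_j)\le t\}.$$

This set is either empty or an open or closed ball centred at $x$ and containing $B(x,a_j)$. Its $\mu$-measure is at most $t/N_j$. With $Z=1+|Y|$, define

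$$W_t(x,z)=\sum_jN_j\mathbf 1(z\in D_j(x,t)),\qquad T(x)=\sum_{k\ge1}\mathrm E\bigl[\min(1,4^{-k}Z^2)\,W_{2^k}(x,X)\bigr].$$

These functions are Borel, because $\mu_x(h)$ is jointly Borel. For fixed $x$, $W_t(x,z)$ is a non-increasing function of $|z-x|$.

**Lemma 1.** *For $\mu$ a.e. $x$ with $T(x)<\infty$, w.p. 1 and for every $C>1$,*

$$\sup\{|\hat r_{n,h}(x)-r(x)|:\ N_j/C\le n\le CN_j,\ a_j\le h\le b_j\}\to0\quad\text{as }j\to\infty.$$

*Proof.* It suffices to fix an integer $C$. Let $r_M(x)=\mathrm E(|Y|\mathbf 1(|Y|>M)\mid X=x)$ for $M=1,2,\dots$. Take $x$ such that $T(x)<\infty$, $r_M(x)\to0$, and the conclusions of Lemma 5 hold for $r$ and all $r_M$.

Put $R=|X-x|$, $R_i=|X_i-x|$ and $\Gamma_j(u)=N_j\mu_x(u\vee a_j)$. Then $\Gamma_j(0)\to\infty$, and we discard the finitely many $j$ with $\Gamma_j(0)\le1$. Let

$$q_j=N_j\,\mathrm E\bigl[\min(1,Z^2/\Gamma_j(R)^2)\,\mathbf 1(R\le b_j)\bigr].$$

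If $R\le b_j$ and $2^{k-1}<\Gamma_j(R)\le2^k$, then $X\in D_j(x,2^k)$. Hence $\sum_jq_j\le4T(x)<\infty$.

We truncate at a level depending on the distance from $x$:

$$Y_{ij}=Y_i\mathbf 1(|Y_i|\le\Gamma_j(R_i)),\qquad \xi_{ij}=Y_{ij}\mathbf 1(R_i\le b_j)/\Gamma_j(R_i).$$

The probability that $Y_{ij}\ne Y_i$ and $R_i\le b_j$ for some $i\le CN_j$ is at most $Cq_j$. By the Borel–Cantelli lemma we may replace $Y_i$ by $Y_{ij}$ in block $j$.

For $a_j\le h\le b_j$,

$$\frac{Y_{ij}\mathbf 1(R_i\le h)}{\Gamma_j(h)}=\int_0^1\xi_{ij}\mathbf 1(R_i\in I_v)\,dv,$$

where $I_v=\{u\in[0,h]:\Gamma_j(u)>v\Gamma_j(h)\}$ is an interval. Also $n\mu_x(h)\ge\Gamma_j(h)/C$. By Lemma 9 there are random variables $\Delta_j$ with $\mathrm E\Delta_j^2\le256Cq_j$ such that, throughout block $j$,

$$\left|\frac{\sum_{i\le n}Y_{ij}\mathbf 1(R_i\le h)}{n\mu_x(h)}-\mathrm E(Y_{1j}\mid R_1\le h)\right|\le C\Delta_j.$$

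Since $\sum_j q_j<\infty$, we have $\Delta_j\to0$ w.p. 1.

Once $\Gamma_j(0)\ge M$, the conditional expectation above differs from $\mathrm E(Y\mid R\le h)$ by at most $\mathrm E(|Y|\mathbf 1(|Y|>M)\mid R\le h)$. Letting $j\to\infty$ and then $M\to\infty$ shows that it tends to $r(x)$, uniformly over the block. So the numerator of (1.1), divided by $n\mu_x(h)$, tends uniformly to $r(x)$. The same argument with $Y$ replaced by 1 treats the denominator. □

We verify $T<\infty$ as follows. Suppose that the blocks depend measurably on a parameter $s$ with distribution $\nu$, possibly a point mass. Suppose also that, for a Borel set $G$ and a constant $M$,

$$\int_G\int W_{2^k}(x,z)\,\nu(ds)\,\mu(dx)\le M2^k(\ln(k+2))^\beta\quad\text{for all }z\in\mathbb R^d,\ k\ge1.\tag{3.1}$$

Then Tonelli's theorem and (2.2) give

$$\int_G\int T\,d\nu\,d\mu\le M\,\mathrm E\sum_{k\ge1}\min(2^k,2^{-k}Z^2)(\ln(k+2))^\beta\le cM\,\mathrm EZ(\ln\ln(e^e+Z))^\beta<\infty.\tag{3.2}$$

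**Proof of Theorem 1.** Put $s=1/\delta>d$ and use the blocks $(2^{js},2^{-j-1},2^{-j})$. We write $T(x,s)$ for $T(x)$. If $h\asymp n^{-\delta}$ and $2^{-j-1}\le h\le2^{-j}$, then $n\asymp2^{js}$. By Lemma 1, $\delta$ is therefore regular whenever $T(\cdot,s)<\infty$ $\mu$ a.e.

*Part (b).* Assumption κ and monotonicity give $\mu_x(h)\asymp h^{\alpha(x)}$ for $0<h\le1$, where $\alpha(x)=(1-\kappa(x))/\delta_0\le d$. So the sets

$$G_M=\{x:\ \mu_x(2^{1-j})\le M2^{(i-j)d}\mu_x(2^{-i-1})\text{ for all }1\le j\le i\}$$

increase to a set of full measure.

Fix $s$, $z$ and $t$. An index $i$ contributes to $\int_{G_M}W_t(x,z)\mu(dx)$ only if $z\in D_i(x^*,t)$ for some $x^*\in G_M$. In that case all the indices $j\le i$ together contribute at most

$$\sum_{j\le i}2^{js}\mu_{x^*}(2^{1-j})\le M2^{is}\mu_{x^*}(2^{-i-1})\sum_{j\le i}2^{-(i-j)(s-d)}\le cMt.$$

This bounds every partial sum. Hence (3.1) holds with $\beta=0$ and $\nu$ the point mass at $s$, which proves (b).

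*Part (a).* Fix $d<s_0<s_1<\infty$ and consider the Borel set

$$S=\{s\in[s_0,s_1]:\ \mu\{x:T(x,s)=\infty\}>0\}.$$

Countable unions of $\beta$-null sets are $\beta$-null, and $s\mapsto1/s$ does not increase distances on $(d,\infty)$. It is thus enough to show that $S$ is $\beta$-null. Suppose it is not, and let $\nu$ be the probability measure on $S$ given by Lemma 6.

Write $\tau_j(s)=t2^{-js}$, and $D_j^s(x)$ for $D_j(x,t)$. For an integer $J\ge1$ define

$$V(z)=\int\sum_{j\ge J}\frac{\mu\{x:z\in D^s_j(x)\}}{\tau_j(s)}\,\nu(ds),\qquad \epsilon=\sup_{u}\nu([u,u+1/J]).\tag{3.3}$$

Lemma 3 below shows that, with $c$ depending only on $d$ and $s_0$,

$$\mu\{V>c(1+u\epsilon)\}\le2e^{-u},\qquad u>0.\tag{3.4}$$

Take $t=2^k$ and $J=\lceil k/s_1\rceil$. Since $\sum_{j<J}2^{js}\le2t$ for $s\le s_1$,

$$\Phi_k(z):=2^{-k}\iint W_{2^k}(x,z)\,\nu(ds)\,\mu(dx)\le2+V(z).$$

By (3.4), each $\Phi_k$ is finite $\mu$ a.e. By the choice of $\nu$, $\epsilon\le c(\ln(k+2))^{\beta-1}$. Taking $u=2\ln(k+2)$ in (3.4) and using the Borel–Cantelli lemma, we obtain

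$$\sup_k\Phi_k(z)/(\ln(k+2))^\beta<\infty\quad\text{for }\mu\text{ a.e. }z.$$

There are therefore compact sets $G$, of measure arbitrarily close to 1, on which this supremum is bounded. For such $G$ the inequality in (3.1) holds for all $z\in G$. By Lemma 8 it holds for all $z\in\mathbb R^d$, with a larger $M$. Now (3.2) shows that $T<\infty$ almost everywhere for $\mu\otimes\nu$. This contradicts $\nu(S)=1$.

It remains to prove (3.4). In the next two lemmas the constants depend only on $d$ and $s_0$.

**Lemma 2.** *For $s\ge s_0$, $t>0$ and every Borel set $A$,*

$$\sum_{j\ge1}\int_A\left(\frac{\mu(A\cap D_j^s(x))}{\tau_j(s)}\right)^{1/2}\mu(dx)\le c\mu(A).$$

*If $\operatorname{diam}A\le2^{1-i}$, the sum over $j\ge i$ is also at most $c\tau_i(s)$.*

*Proof.* We suppress $s$. Let $\mathcal Q_j$, $j\ge1$, be nested partitions of $\mathbb R^d$ into half-open cubes of diameter $2^{-j-1}$. For $Q\in\mathcal Q_j$ put

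$$u_Q=\mu(A\cap Q)/\tau_j,\qquad \bar u_Q=\min(u_Q,1).$$

The $j$th integrand is at most 1. It vanishes on $Q$ unless $u_Q\le1$, because $Q\subset B(x,2^{-j-1})$ for $x\in Q$. Each cube of $\mathcal Q_j$ therefore contributes at most $\tau_j$. If $\operatorname{diam}A\le2^{1-i}$ and $j\ge i$, then $A$ meets at most $c2^{(j-i)d}$ such cubes. Summing over $j\ge i$ proves the second assertion.

For the first, fix $v>0$ and consider the cubes of all generations with $v<u_Q\le2v$. Each lies in a maximal such cube $P$, and the maximal cubes are disjoint. There are $2^{ld}$ cubes $l$ generations below $P$, and those under consideration satisfy $\mu(A\cap Q)\le2^{1-ls}\mu(A\cap P)$. Since $s\ge s_0>d$,

$$\sum_{Q:\,v<u_Q\le2v}\mu(A\cap Q)\le c\mu(A).$$

Letting $v$ run over the integer powers of 2 gives

$$\sum_j\tau_j\sum_{Q\in\mathcal Q_j}\bar u_Q^{3/2}=\sum_{Q:\,u_Q>0}\mu(A\cap Q)\min(u_Q^{1/2},u_Q^{-1})\le c\mu(A).\tag{3.5}$$

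For $Q,Q'\in\mathcal Q_j$ write $Q'\sim Q$ if their distance is at most $2^{-j}$. Each cube has at most $c$ such neighbours. For $x\in Q$ we have $\mu(A\cap D_j(x))/\tau_j\le\sum_{Q'\sim Q}\bar u_{Q'}$, since the left side is at most 1. Thus $Q$ contributes at most

$$\tau_j\bar u_Q\sum_{Q'\sim Q}\bar u_{Q'}^{1/2}\le\tau_j\sum_{Q'\sim Q}\bigl(\bar u_Q^{3/2}+\bar u_{Q'}^{3/2}\bigr),$$

and (3.5) completes the proof. □

**Lemma 3.** *Let $\nu$ be any probability measure on $[s_0,s_1]$, let $t>0$ and $J\ge1$, and define $V$ and $\epsilon$ by (3.3). Then*

$$\int\exp\bigl(V/(c\epsilon)\bigr)\,d\mu\le2e^{1/\epsilon}.$$

*Consequently (3.4) holds.*

*Proof. A weight on the exponents.* Let $F$ be the distribution function of $\nu$ and put $g(s)=2^{F(s)/(2\epsilon)}$ for $s\in\mathbb R$. Then $1\le g\le e^{1/\epsilon}$. Since $F(s+u)-F(s)\le\epsilon(Ju+1)$,

$$g(s+u)\le2^{(Ju+1)/2}g(s),\qquad u\ge0.\tag{3.6}$$

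Moreover, for every real $\sigma$,

$$\int g(s)\,2^{-J(s-\sigma)^+}\nu(ds)\le c\epsilon\,g(\sigma).\tag{3.7}$$

To see this, let $l=0,1,\dots$. By (3.6), the interval $(\sigma+l/J,\sigma+(l+1)/J]$ contributes at most $2\epsilon2^{-l/2}g(\sigma)$. The set $\{s\le\sigma:\ l\epsilon\le F(\sigma)-F(s)<(l+1)\epsilon\}$ has $\nu$-measure at most $2\epsilon$, because atoms have mass at most $\epsilon$. On this set $g\le2^{-l/2}g(\sigma)$. Summing over $l$ gives (3.7).

*A one-step inequality.* On triples $w=(x,j,s)$ with $j\ge J$, let $\Pi$ be the measure $\tau_j(s)^{-1}\mu(dx)\nu(ds)$, with counting measure in $j$. Write $D_w=D^s_j(x)$, so that $V(z)=\Pi\{w:z\in D_w\}$.

For a Borel set $A$ with $\mu(A)>0$, let $\sigma(A,j)$ be the real solution of $\tau_j(\sigma)=\mu(A)$, and put

$$H(A,j)=\mu(A)\,g(\sigma(A,j)).$$

Put $H(A,j)=0$ if $\mu(A)=0$.

If $A'\subset D_w$ has positive measure, then $\mu(A')\le\tau_j(s)$. So $\sigma(A',j)=s+u$, where $u\ge0$ and $2^{ju}=\tau_j(s)/\mu(A')$. As $j\ge J$, (3.6) yields

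$$\frac{H(A',j)}{\tau_j(s)}\le\sqrt2\,g(s)\left(\frac{\mu(A')}{\tau_j(s)}\right)^{1/2}.\tag{3.8}$$

Let $i\ge J$ and $\operatorname{diam}A\le2^{1-i}$. By (3.8) and Lemma 2,

$$\int\mathbf 1(x\in A,\ j\ge i)\,H(A\cap D_w,j)\,\Pi(dw)\le c\int g(s)\min(\mu(A),\tau_i(s))\,\nu(ds)\le c\epsilon H(A,i).\tag{3.9}$$

The last step is trivial if $\mu(A)=0$. Otherwise it follows from (3.7), because the minimum equals $\mu(A)2^{-i(s-\sigma(A,i))^+}$. In the same way, Lemma 2 with $A=\mathbb R^d$ and (3.7) with $\sigma=s_1$ give

$$\int H(D_w,j)\,\Pi(dw)\le c\int g\,d\nu\le c\epsilon e^{1/\epsilon}.\tag{3.10}$$

*Moments.* Given $w_p=(x_p,j_p,s^{(p)})$, $1\le p\le m$, put $A_p=D_{w_1}\cap\dots\cap D_{w_p}$. Call $(w_1,\dots,w_m)$ a *chain* if $j_1\le\dots\le j_m$ and $x_{p+1}\in A_p$ for all $p<m$.

Let $\mathcal C_1,\dots,\mathcal C_{n_d}$ be the cones of Lemma 8. Suppose that $z\in A_m$ and that all the centres $x_p$ lie in one cone $z+\mathcal C_l$. We claim that some reordering of the triples is a chain.

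The sets $D_{w_p}-x_p$ are balls centred at 0, lying between $B(0,2^{-j_p-1})$ and $B(0,2^{-j_p})$. We can therefore order the triples so that these balls decrease and the $j_p$ do not decrease. For $p<q$, both $z-x_p$ and $z-x_q$ then lie in $D_{w_p}-x_p$. Since $|x_q-x_p|\le\max(|z-x_p|,|z-x_q|)$, we get $x_q\in D_{w_p}$, as claimed.

Let $V_l(z)=\Pi\{w:z\in D_w,\ x\in z+\mathcal C_l\}$. Then $V\le n_d\max_lV_l$, so the claim gives

$$V(z)^m\le n_d^m\,m!\ \Pi^{\otimes m}\{\text{chains with }z\in A_m\}.$$

Integrate over $z$ and use $\mu(A_m)\le H(A_m,j_m)$. Since $\operatorname{diam}A_p\le2^{1-j_p}$, we may integrate out $w_m,\dots,w_2$ by (3.9), and then $w_1$ by (3.10). This gives

$$\int V^m\,d\mu\le m!\,(c_0\epsilon)^me^{1/\epsilon},\qquad m\ge0,$$

with $c_0=c_0(d,s_0)$. Summing the exponential series proves the lemma with $c=2c_0$. Markov's inequality then gives (3.4), and the proof of Theorem 1 is complete. □

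**Proof of Corollary 1.** Treating $Y^+$ and $Y^-$ separately, we may assume that $Y\ge0$ and that $\delta$ is regular. Take $u>0$ with $K_0(u)>0$ and let $K^u=\min(K,K_0(u))$.

The sets $\{K^u>y\}$, $0<y<K_0(u)$, are open or closed balls with radii in a fixed interval $[u,R]$. So the estimator with kernel $K^u$ is a weighted average of estimators $\hat r_{n,h}(x)$ with $uh_n/2\le h\le Rh_n$. By (2.1) it converges to $r(x)$. Since $K^u\le K\le(K_0(0)/K_0(u))K^u$, the estimators for $K$ and $K^u$ are within a factor $K_0(0)/K_0(u)$ of each other. Let $u\to0$. □

Theorems 2 and 3(b) rest on one construction. A sequence of *stages* is given by numbers $\delta_p\in(0,1)$, $\theta_p\ge2$ and integers $L_p\ge1$, for $p\ge1$. Put

$$\lambda_p=(16\theta_p^2)^{1/\delta_p}\ge64,\qquad\zeta_p=\delta_p^{-1}\sum_{l\le p}\lambda_l^{2L_l}.$$

Stage $p$ *matches* a sequence $(h_n)$ if $\theta_p^{-1}\le n^{\delta_p}h_n\le\theta_p$ for all $n\le e^{\zeta_p}$.

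**Lemma 4.** *Suppose that $\sum_p(\ln\zeta_p)^\beta/L_p<\infty$. There is a pair $(X,Y)$ satisfying (2.2), with $X$ bounded and $Y\ge0$, which has the following property. If $h_n\to0$, $nh_n^d/\ln n\to\infty$, and infinitely many stages match $(h_n)$, then (2.3) holds.*

*Proof. Construction of $X$.* Split the positive integers $q$ into consecutive groups, the $p$th having $\lceil\lambda_p^{L_p}/L_p\rceil$ elements. When $q$ is in group $p$, we write $\delta,\theta,\lambda,L$ for the parameters of stage $p$.

Define a list of numbers $y_{q,i}$, $0\le i\le L$, in lexicographic order. Each is its predecessor divided by $16\theta^2$, the predecessor of the first being 1. Every term is then at least 63 times the sum of all later terms. Put

$$n_{q,i}=(4\theta y_{q,i})^{-1/\delta}=n_{q,0}\lambda^i\ge1.$$

Group $p$ supplies at most $4\lambda^L$ terms, which together increase $\ln(1/y)$ by at most $4\lambda^L\ln\lambda\le\lambda^{2L}$. Hence

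$$2n_{q,i}\le e^{\zeta_p}.\tag{3.11}$$

Take independent digits $U_q\in\{0,\dots,L\}$ with $\Pr(U_q\ge i)=\lambda^{-i}$ for $0\le i\le L$, and set

$$X=\Bigl(\sum_qy_{q,U_q},0,\dots,0\Bigr).$$

Each possible value $x$ determines its digits $u_q(x)$. Let $\pi_q(x)$ be the probability that the first $q-1$ digits of $X$ agree with those of $x$, and let $t_q(x)=n_{q,0}\pi_q(x)$.

*Construction of $Y$.* Choose $M_p\to\infty$ with $1\le M_p\le p$ and $\sum_pM_p(\ln\zeta_p)^\beta/L_p<\infty$. Let $\omega$ be uniform on $(0,1)$ and independent of $X$. With $p$ denoting the group of $q$, put

$$Y=\sup_q\ M_p\,t_q(X)\,\mathbf 1\bigl(U_q=L,\ \omega\le1/t_q(X)\bigr).$$

The $q$th variable in this supremum has mean at most $M_p\lambda^{-L}$. It is bounded by $pe^{\zeta_p}\le e^{2\zeta_p}$. Summing over $q$ bounds the moment in (2.2) by $c\sum_pM_p(\ln\zeta_p)^\beta/L_p<\infty$.

*Divergence.* Call $q$ matched if its stage matches $(h_n)$. The variables $\lambda^{U_q-L}$ are independent, lie in $[0,1]$, and have means at least $L\lambda^{-L}/2$. Over each group these means add up to at least $1/2$. Therefore, for $\mu$ a.e. $x$,

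$$\sum_{q\text{ matched}}\lambda^{u_q(x)-L}=\infty.\tag{3.12}$$

Fix such an $x$. By Lemma 5 we may also assume that $n\mu_x(h_n)/\ln n\to\infty$.

Let $q$ be matched, $i=u_q(x)$, and $n_{q,i}<n\le2n_{q,i}$. By (3.11) and the definition of matching,

$$2y_{q,i}\le h_n\le4\theta^2y_{q,i}.$$

These ranges for $h_n$ are disjoint for different $q$, so no $n$ arises from two values of $q$.

We claim that $X\in B(x,h_n)$ exactly when the first $q-1$ digits of $X$ and $x$ agree and $U_q\ge i$. In that case $|X-x|\le2y_{q,i}$. Otherwise, at the first digit where they differ, the larger of the two terms precedes $y_{q,i}$ in the list, and so $|X-x|\ge8\theta^2y_{q,i}$. This proves the claim, and hence

$$n\mu_x(h_n)=n\pi_q(x)\lambda^{-i}\le2t_q(x).\tag{3.13}$$

In particular $t_q(x)\ge1$ for all large matched $q$. For these $q$,

$$\Pr\bigl(X_n\in B(x,h_n),\ Y_n\ge M_pt_q(x)\bigr)\ge\frac{\pi_q(x)\lambda^{-L}}{t_q(x)}=\frac{\lambda^{-L}}{n_{q,0}}.$$

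At least $n_{q,i}/2$ integers $n$ belong to this $q$, so their probabilities add up to at least $\lambda^{i-L}/2$. The events are independent for different $n$. By (3.12) and the second Borel–Cantelli lemma, infinitely many of them occur w.p. 1.

By Chernoff's bound, the denominator of (1.1) exceeds $2n\mu_x(h_n)$ with probability at most $\exp(-n\mu_x(h_n)/3)$, which is summable. In view of (3.13), $\hat r_{n,h_n}(x)\ge M_p/4$ at all but finitely many of the occurrences. Each stage involves finitely many $n$, so (2.3) follows. □

**Proof of Theorem 2.** We may assume that $\mathcal E$ is non-empty. Put $\ell(I)=\ln(1/|I|)$ and $\gamma_m=m\ln(16m^2)$. For each $m\ge2$, cover $\mathcal E\cap[1/m,1)$ by intervals which meet it and satisfy

$$\sum_I\ell(I)^{\beta-1}\le2^{-m}/(8\gamma_m).$$

Each of them has $\ell(I)\ge8\gamma_m$. To an interval $I$ of the $m$th cover assign a stage with exponent in $I\cap[1/m,1)$, with $\theta=m$, and with $L=\lfloor\ell(I)/(8\gamma_m)\rfloor$. Then

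$$L\ge\ell(I)/(16\gamma_m),\qquad\lambda^{2L}\le e^{\ell(I)/4}.$$

Over all the covers together, $\sum1/\ell(I)\le1$. We can therefore enumerate the intervals $I_p$, with multiplicity, so that $\ell_p=\ell(I_p)$ is non-decreasing, and then $p\le\ell_p$. Also $1/\delta_p\le\ell_p$. Thus

$$\zeta_p\le\ell_p^2e^{\ell_p/4}\le e^{\ell_p}=1/|I_p|,\qquad\sum_p\frac{(\ln\zeta_p)^\beta}{L_p}\le\sum_m2^{1-m}<\infty.$$

Take $(X,Y)$ from Lemma 4. Let $\delta\in\mathcal E$ and $C^{-1}\le n^\delta h_n\le C$. For each $m\ge\max(eC,1/\delta)$, some interval $I_p$ of the $m$th cover contains $\delta$. For $n\le e^{\zeta_p}$ we have $n^{|\delta-\delta_p|}\le e$, so stage $p$ matches $(h_n)$. Infinitely many stages therefore match, and (2.3) follows. □

**Proof of Theorem 3.** *Part (a).* For $m_i\le n<m_{i+1}$ we have $1\le n^\delta h_n\le(i+1)^\eta$. Also $i+1\le\eta\ln i!\le\ln n$ for large $n$. This gives the bounds on $h_n$.

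Put $\rho_i=m_i^{-\delta}$ and use the blocks $(2^lm_i,\rho_i,\rho_i)$, where $i\ge1$, $l\ge0$ and $2^lm_i<m_{i+1}$. With $C=2$ in Lemma 1, they cover all pairs $(n,h_n)$. The blocks with a given $i$ contribute at most

$$2\min\bigl(m_{i+1},\,t/\mu_x(\rho_i)\bigr)\tag{3.14}$$

to $W_t(x,z)$. They contribute nothing unless $|x-z|\le\rho_i$ and $m_i\mu_x(\rho_i)\le t$.

Choose an integer $L$ with $L\eta(1-d\delta)>1+\eta$. On the support of $\mu$ define

$$\Theta(x)=\sum_{i\ge1}\sum_{p\ge i+L}\frac{m_{i+1}\,\mu_x(2\rho_i)}{m_p\,\mu_x(\rho_p)}.$$

By Lemma 7 and the inequality $m_i/m_p\le(i+1)^{-\eta(p-i)}$,

$$\int\Theta\,d\mu\le c\sum_i(i+1)^\eta\sum_{p\ge i+L}(m_i/m_p)^{1-d\delta}\le c\sum_i(i+1)^{\eta-L\eta(1-d\delta)}<\infty.$$

So the sets $G_M=\{\Theta\le M\}$ increase to a set of full measure.

Fix $z$ and $t$. If an index $p$ contributes to $\int_{G_M}W_t(x,z)\mu(dx)$, then some $x^*\in G_M$ satisfies $|x^*-z|\le\rho_p$ and $m_p\mu_{x^*}(\rho_p)\le t$. By the first bound in (3.14), the indices $i\le p-L$ contribute at most

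$$2\sum_{i\le p-L}m_{i+1}\mu_{x^*}(2\rho_i)\le2t\,\Theta(x^*)\le2Mt.$$

By the second bound and Lemma 7, the indices $p-L<i\le p$ contribute at most $cLt$. Every partial sum is thus at most $(2M+cL)t$, and (3.1) holds with $\beta=0$. Now apply (3.2) and Lemma 1.

*Part (b).* Take $\delta_p=\delta$ and $L_p=p^2$, and choose the $\theta_p$ successively. If the earlier ones are fixed and $\theta_p\to\infty$, then $\zeta_p\to\infty$ and $\ln\zeta_p=O(\ln\theta_p)$. Hence

$$\max_{n\le\exp\zeta_p}|\ln(n^\delta h_n)|=o(\ln\zeta_p)=o(\ln\theta_p).$$

So stage $p$ matches $(h_n)$ once $\theta_p$ is large enough. Lemma 4 with $\beta=0$ completes the proof. □

## 4. Appendix

**Lemma 5** (Wheeden and Zygmund 1977, 10.49–10.50; Devroye 1981). *Let $\mu$ be a Borel probability measure on $\mathbb R^d$ and let $f$ be $\mu$-integrable. For $\mu$ a.e. $x$,*

$$\lim_{h\to0}\frac1{\mu_x(h)}\int_{B(x,h)}f\,d\mu=f(x),\qquad\liminf_{h\to0}\frac{\mu_x(h)}{h^d}>0.$$

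**Lemma 6** (Frostman's lemma; Carleson 1967, §II). *If a Borel set $S\subset\mathbb R$ is not $\beta$-null, there is a probability measure $\nu$ with $\nu(S)=1$ and $\nu(I)\le c(\ln(1/|I|))^{\beta-1}$ for all intervals with $0<|I|<1$.*

For $\beta=1$ only the empty set is $\beta$-null, and a point mass serves as $\nu$. The next lemma is a form of the covering lemma of Devroye and Wagner (1980).

**Lemma 7.** *For $0<\rho\le\rho'$ and all $z$, with $c=c(d)$,*

$$\int_{B(z,\rho')}\frac{\mu(dx)}{\mu_x(\rho)}\le c(\rho'/\rho)^d,\qquad\int\frac{\mu_x(\rho')}{\mu_x(\rho)}\,\mu(dx)\le c(\rho'/\rho)^d.$$

*Proof.* Cover $B(z,\rho')$ by $c(\rho'/\rho)^d$ cubes $Q$ of diameter $\rho$. On each, $\mu_x(\rho)\ge\mu(Q)$, so each contributes at most 1. Integrating the first inequality with respect to $\mu(dz)$ gives the second. □

**Lemma 8** (cf. Ugaheri 1950). *The space $\mathbb R^d$ is a union of finitely many closed cones $\mathcal C_1,\dots,\mathcal C_{n_d}$ such that $|u-v|\le\max(|u|,|v|)$ whenever $u,v$ lie in the same cone. Let $G$ be compact, and let $w(x,u)\in[0,\infty]$ be Borel and non-increasing in $u\ge0$. Then $\Phi(z)=\int_Gw(x,|x-z|)\mu(dx)$ satisfies $\sup_{\mathbb R^d}\Phi\le n_d\sup_G\Phi$.*

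*Proof.* By compactness of the unit sphere, finitely many closed cones of angular diameter at most $\pi/3$ cover $\mathbb R^d$. The cosine rule gives the stated property.

Given $z$, choose in each non-empty set $G\cap(z+\mathcal C_l)$ a point $z_l$ nearest to $z$. Every $x$ in that set has $|x-z_l|\le|x-z|$. Hence $\Phi(z)\le\sum_l\Phi(z_l)$. □

**Lemma 9.** *Let $(\xi_i,R_i)$ be i.i.d. in $\mathbb R^2$ with $\mathrm E\xi_1^2<\infty$. Put*

$$S_n=\sup_I\Bigl|\sum_{i\le n}\bigl(\xi_i\mathbf 1(R_i\in I)-\mathrm E\xi_1\mathbf 1(R_1\in I)\bigr)\Bigr|,$$

*where $I$ runs over all intervals. Then $\mathrm E\max_{n\le N}S_n^2\le256N\,\mathrm E\xi_1^2$.*

*Proof.* By dominated convergence, intervals with rational endpoints give the same supremum. So $S_n$ is a non-negative submartingale. Doob's $L^2$ inequality and symmetrization with independent signs $\varepsilon_i$ give

$$\mathrm E\max_{n\le N}S_n^2\le4\,\mathrm ES_N^2\le16\,\mathrm E\sup_I\Bigl|\sum_{i\le N}\varepsilon_i\xi_i\mathbf 1(R_i\in I)\Bigr|^2.$$

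Condition on the pairs and order them by $R_i$. Each sum on the right is then a difference of two partial sums of independent centred variables. By Doob's inequality again, the conditional expectation of the squared supremum is at most $16\sum_{i\le N}\xi_i^2$. □
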